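\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\items}{\mathcal{I}}
\newcommand{\colors}{\mathcal{C}}
\newcommand{\patterns}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\zLP}{z_{\mathrm{LP}}}
\newcommand{\ILP}{\text{ILP}_{\text{CBPP}}}
\newcommand{\LP}{\text{LP}_{\text{CBPP}}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\journal{ }

\begin{document}

\begin{frontmatter}
\title{The colored bin packing problem: structural properties and a logarithmic additive approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
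In the \textit{Colored Bin Packing Problem} (CBPP), colored items must be packed into as few bins as possible so that no two consecutive items in a bin have the same color. Exact methods for the CBPP rely on a pattern-based linear programming relaxation, whose pricing problem is the Colored Knapsack Problem. We prove that this relaxation has a logarithmic additive integrality gap for any number of colors. Specifically, we give a deterministic polynomial-time algorithm that uses $\zLP+\bigO(\log(\zLP+2))$ bins, where $\zLP$ is the value of the relaxation and the hidden constant is absolute. This matches the bound of Hoberg and Rothvoss for bin packing without colors. Already for two colors, it improves on the asymptotic fully polynomial-time approximation scheme of Balogh et al. The proof rests on a min-max formula for colored intervals, in which every obstruction involves a single color. We also show that, for any fixed number of colors, the worst-case gap equals that of classical bin packing up to constant factors. Finally, we obtain an additive error of $\bigO(\log n)$ for $n$ items with time windows and a bounded number of colors each, and show that this order is tight for the corresponding relaxation.
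\end{abstract}

\begin{keyword}
Combinatorial Optimization \sep Bin Packing \sep Integrality Gap \sep Approximation Algorithms \sep Discrepancy
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\items=\{1,\dots,n\}$ be a set of \emph{items}, where item $i$ has a \emph{weight} $w_i\in\mathbb{Z}_{>0}$ and a \emph{color} $\kappa_i\in\colors=\{1,\dots,m\}$. Let $b\ge\max_i w_i$ be an integer \emph{capacity}. The \emph{Colored Bin Packing Problem} (CBPP) asks for a partition of $\items$ into the fewest bins such that each bin has weight at most $b$ and can be ordered with no two consecutive items of the same color. Without the second requirement, this is the classical \emph{Bin Packing Problem} (BPP).

A \emph{pattern} is a non-empty sequence of items, possibly with repetitions, that has total weight at most $b$ and no two consecutive entries of the same color. Let $\patterns$ be the set of patterns, and let $a_{iP}$ count the occurrences of item $i$ in pattern $P$. The CBPP has the following \textit{Integer Linear Programming} (ILP) formulation:
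\begin{subequations}\label{form}
\begin{align}
(\ILP) && \min~~\sum_{P\in\patterns}x_P\\
&& \sum_{P\in\patterns}a_{iP}\,x_P&=1, & i\in\items,\label{eq:cover}\\
&& x_P&\in\mathbb{Z}_{\ge0}, & P\in\patterns.
\end{align}
\end{subequations}
We denote its optimal value by $\OPT$, its \textit{Linear Programming} (LP) relaxation by $\LP$, and the optimal value of the relaxation by $\zLP$. The \emph{additive gap} of an instance is $\OPT-\zLP$. Logarithms are in base $2$.

Patterns with repetitions cannot occur in an integer solution, and forbidding them can only increase $\zLP$. Merging items of equal weight and color into types with demands leaves $\zLP$ unchanged, since each entry of a pattern can be replaced by a uniformly random item of its type. An upper bound on $\OPT-\zLP$ therefore also holds for the set-partitioning relaxation of \cite{Boyer}. By path decomposition, it holds for the arc-flow bound of \cite{Borges} as well.

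The following example shows how the CBPP differs from the BPP. Take $t$ red and $t$ blue items of weight $1$, and let $b$ be much larger than $t$. One bin holds all the items, but the red items alone need $t$ bins. Thus a set of items of negligible weight can be arbitrarily expensive, both to remove from a packing and to pack separately. Rounding algorithms for the BPP depend on these two operations being cheap. They also group items of similar weight, and if this is done color by color, the losses add up over as many as $n$ colors.

\subsection{Motivation and related problems}\label{sec:lit}

The CBPP models the sequencing of content, such as advertisements, when two consecutive pieces must belong to different categories. It was introduced for two colors by Balogh et al.~\cite{Balogh13}, and for more colors by D\'osa and Epstein~\cite{DosaEpstein}. The online problem was studied further by B\"ohm et al.~\cite{Bohm}. For the offline problem with two colors, Balogh et al.~\cite{Balogh15} gave an asymptotic fully polynomial-time approximation scheme. We are not aware of a polylogarithmic additive guarantee, even for two colors.

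Recent work concentrates on exact methods. Borges et al.~\cite{Borges} proposed arc-flow and set-partitioning models. Ciccarelli, Helber and M\"uhmer~\cite{CHM}, whose paper is our starting point, studied the pricing problem of the set-partitioning model, the \emph{Colored Knapsack Problem} (CKP). Ciccarelli and Furini~\cite{CF} gave approximation schemes for the CKP. Boyer and Salazar-Aguilar~\cite{Boyer} developed a branch-and-price algorithm that closes many benchmark instances by rounding the LP solution. These works raise the question of how good the bound obtained by column generation can be guaranteed to be.

An observation of \cite{CHM} suggests an answer: although the CKP has one constraint per color, at most one color can be critical in a solution. We prove an analogue for many bins. Once the position of every item within its bin is fixed, the number of bins needed is certified by a single color. Consequently, the rounding errors of the different colors enter only through their maximum.

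For the BPP, Karmarkar and Karp~\cite{KK} obtained an additive error of $\bigO(\log^2\OPT)$, and Hoberg and Rothvoss~\cite{HR} obtained $\bigO(\log\OPT)$ with a randomized algorithm. A constant additive error is NP-hard to achieve \cite{OpenAI}, and this carries over to the CBPP by giving all items distinct colors. Ripatti~\cite{Ripatti} constructed BPP instances with $n$ items, LP value $n/3$, and additive gap $\Omega(\sqrt{\log n/\log\log n})$.

We use several ideas from this literature. Eisenbrand et al.~\cite{EPR} connected bin packing to the discrepancy of permutations. Our rounding lemma is a weighted variant of the logarithmic bound of Bohus~\cite{Bohus} for that discrepancy. Describing an item by its position in the bin goes back to arc-flow models \cite{Carvalho}, and also appears in the reduction of Doron-Arad~\cite{DoronArad} and in the lower bound of \cite{Ripatti}. The greedy reinsertion of small items is due to Fernandez de la Vega and Lueker~\cite{FL}.

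\subsection{Paper outline and contributions}

Section~\ref{sec:structure} contains the structural results, chiefly a min-max formula for the number of bins needed by items with prescribed positions.

Section~\ref{sec:algorithm} proves our main result, Theorem~\ref{thm:main}: a packing with
\[
\zLP+\bigO\big(\log(\zLP+2)\big)
\]
bins can be computed in deterministic polynomial time. The number of colors is part of the input, and the hidden constant is absolute.

Section~\ref{sec:classical} reduces the CBPP to the BPP at the cost of a factor $\bigO(\log m)$ in the additive error. For fixed $m\ge2$, the two problems therefore have worst-case gaps of the same order.

Section~\ref{sec:labels} treats items with time windows and several colors each, for which the worst-case gap is $\Theta(\log n)$. Section~\ref{sec:conclusions} states what remains open.

\section{Structural properties of colored packings}\label{sec:structure}

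For a multiset $S$ of items, let $k_c(S)$ be the number of its elements of color $c$, and let
\[
\delta(S)=\max_{c\in\colors}\,\big(2k_c(S)-|S|\big).
\]
Borges et al.~\cite[Theorem 1]{Borges} showed that $S$ can be ordered with no two consecutive items of the same color if and only if $\delta(S)\le1$. Their proof finds such an order in polynomial time. Throughout the paper, a \emph{pair} consists of two items of different colors.

\begin{lemma}\label{lem:pairs}
Adding a pair to a multiset does not increase $\delta$. In particular, a union of pairs and at most one further item satisfies the color condition. Conversely, every multiset $S$ can be split, in polynomial time, into pairs and at most $\max\{1,\delta(S)\}$ single items.
\end{lemma}
\begin{proof}
A pair increases $|S|$ by two and each $k_c(S)$ by at most one, which gives the first two claims. If $\delta(S)\ge1$ is attained by color $c$, we match every item of another color with an item of color $c$, and $\delta(S)$ items remain. Otherwise, every color occurs at most $h=\lfloor|S|/2\rfloor$ times. We then sort $S$ by color and match the $j$-th item with the $(j+h)$-th, for $j=1,\dots,h$.
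\end{proof}

A \emph{placement} $o$ of an item $i$ is given by an integer \emph{start} $s(o)\ge0$ such that the \emph{end} $e(o)=s(o)+w_i$ is at most $b$. Its color is $\kappa(o)=\kappa_i$. We write
\[
o\to o' \quad\text{if}\quad e(o)\le s(o')\ \text{ and }\ \kappa(o)\ne\kappa(o').
\]
A \emph{chain} is a sequence $o_1\to o_2\to\dots\to o_t$. The items of a chain form a pattern, and every pattern becomes a chain when its entries are laid out consecutively from $0$. For a finite family $F$ of placements, let $\chi(F)$ be the minimum number of chains that partition $F$. If $F$ contains one placement of each item, these chains form a packing into $\chi(F)$ bins.

Two sets $X,Y$ of placements, not necessarily disjoint, form a \emph{barrier} $(X,Y)$ if there are no $o\in X$ and $o'\in Y$ with $o\to o'$. The next lemma is the standard matching argument for path covers \cite{Fulkerson}. It only uses that the relation $\to$ is acyclic.

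\begin{lemma}\label{lem:barrier}
\textup{(i)} For every barrier $(X,Y)$, the function $\mathbf 1_X+\mathbf 1_Y-1$ has sum at most $1$ on every chain.

\textup{(ii)} $\chi(F)$ is the maximum of $|X|+|Y|-|F|$ over the barriers with $X,Y\subseteq F$. An optimal partition into chains can be found in polynomial time.
\end{lemma}
\begin{proof}
On a chain $o_1\to\dots\to o_t$, we have $\mathbf 1_X(o_j)+\mathbf 1_Y(o_{j+1})\le1$ for all $j<t$. The sum in (i) is therefore at most $\mathbf 1_Y(o_1)+\mathbf 1_X(o_t)+(t-1)-t\le1$.

For (ii), take the bipartite graph on two copies of $F$ in which $o$ on the left is adjacent to $o'$ on the right if $o\to o'$. Since $\to$ is acyclic, matchings of size $\nu$ correspond to partitions into $|F|-\nu$ chains. Independent sets correspond to barriers. By K\H onig's theorem, if $\nu$ is the maximum size of a matching, then the maximum size of an independent set is $2|F|-\nu$.
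\end{proof}

We now show that a small family of barriers suffices. For a color $c$ and integers $p\le q$, define
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi_{c,p,q}(o)={}&[\,e(o)>q\,]-[\,s(o)>p\,]\\
&+[\,\kappa(o)=c,\ p<e(o)\le q\,]+[\,\kappa(o)=c,\ p<s(o)\le q\,],
\end{aligned}
\end{equation}
where a bracket equals $1$ if its condition holds and $0$ otherwise.

\begin{proposition}\label{prop:minmax}
Each function $\varphi_{c,p,q}$ has sum at most $1$ on every chain. Moreover, for every finite family $F$ of placements,
\[
\chi(F)=\max_{c\in\colors,\ p\le q}\ \sum_{o\in F}\varphi_{c,p,q}(o).
\]
\end{proposition}
\begin{proof}
We have $\varphi_{c,p,q}=\mathbf 1_{X_{c,p,q}}+\mathbf 1_{Y_{c,p,q}}-1$, where
\begin{align*}
X_{c,p,q}&=\{o\mid e(o)>q\}\cup\{o\mid \kappa(o)=c,\ e(o)>p\},\\
Y_{c,p,q}&=\{o\mid s(o)\le p\}\cup\{o\mid \kappa(o)=c,\ s(o)\le q\}.
\end{align*}
Suppose that $o\in X_{c,p,q}$, $o'\in Y_{c,p,q}$ and $e(o)\le s(o')$. Then $e(o)\le q$, which forces $\kappa(o)=c$ and $e(o)>p$. Hence $s(o')>p$, which forces $\kappa(o')=c$. The two sets thus form a barrier, and Lemma~\ref{lem:barrier}(i) gives the first claim. It follows that $\chi(F)$ is at least the stated maximum.

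For the reverse inequality, assume $F\neq\emptyset$ and take a barrier $(X,Y)$ in $F$ with $|X|+|Y|-|F|=\chi(F)\ge1$. Then $Y\ne\emptyset$. Choose a member of $Y$ with the largest start, and let $q$ be its start and $c$ its color. Let $p$ be the largest start of a member of $Y$ whose color is not $c$, or $p=-1$ if there is none. By construction, $Y\subseteq Y_{c,p,q}$.

Since $(X,Y)$ is a barrier, every $o\in X$ with $\kappa(o)\ne c$ has $e(o)>q$, and every $o\in X$ with $\kappa(o)=c$ has $e(o)>p$. Hence $X\subseteq X_{c,p,q}$, and $\sum_{o\in F}\varphi_{c,p,q}(o)\ge|X|+|Y|-|F|=\chi(F)$.
\end{proof}

For $p=q$, the sum in Proposition~\ref{prop:minmax} counts the intervals $[s(o),e(o))$ that contain $p$. For pairwise disjoint intervals, the formula reduces to the theorem of B\"ohm et al.~\cite{Bohm} that a sequence of items of size zero needs as many bins as its color discrepancy.

In general, the two effects interact. Consider three red placements $[0,3)$, $[3,6)$, $[7,10)$ and one blue placement $[5,8)$. No point lies in more than two intervals, and $\delta=2$. Nevertheless, three chains are needed, as certified by $c=\text{red}$, $p=2$ and $q=7$.

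\section{A logarithmic additive approximation algorithm for the CBPP}\label{sec:algorithm}

The algorithm uses a solution of $\LP$ to decide where in a bin each item starts, and forms the bins afterwards by matching. We first describe its two subroutines.

\subsection{First step: solving the LP relaxation}

Constraints~\eqref{eq:cover} are equations, so the pricing problem has profits of both signs. The approach of \cite{KK} still applies, because the relevant dual values are bounded.

\begin{lemma}\label{lem:lp}
A feasible solution to $\LP$ of value at most $\zLP+3$ can be computed in polynomial time. It uses at most $n$ patterns, each with at most $n$ entries.
\end{lemma}
\begin{proof}
Let $\patterns'$ be the set of patterns with at most $n$ entries, and let $z'\le n$ be the optimal value of $\LP$ restricted to $\patterns'$. A pattern $P$ with $t_P$ entries can be cut into at most $1+t_P/n$ members of $\patterns'$, and every feasible solution satisfies $\sum_Pt_Px_P=n$. Hence $z'\le\zLP+1$.

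For each $T=1,\dots,n+1$, we apply the ellipsoid method to the system
\[
\sum_{i\in\items}\pi_i\ge T,\qquad \sum_{i\in\items}a_{iP}\,\pi_i\le1\quad(P\in\patterns').
\]
We use the following property of the method \cite[Chapter 6]{GLS}. If every query is answered with a violated inequality of the system, then it stops in polynomial time, and the inequalities it has received have no common solution.

Given a query $\boldsymbol\pi$, we first check $\sum_i\pi_i\ge T$ and the inequalities $\pi_i\le1$ of the one-item patterns. If they hold, then $v_i=\lfloor n\pi_i\rfloor$ lies in $[-n^2,n]$. For each number of entries up to $n$, each last entry, and each total $v$-value, dynamic programming gives the minimum weight of a corresponding pattern in polynomial time. If some pattern in $\patterns'$ has $v$-value larger than $n$, its inequality is violated by $\boldsymbol\pi$, and we return it. Otherwise, we abort the run. In that case $\boldsymbol v/n$ is a dual feasible solution of value larger than $T-1$, so $z'>T-1$.

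The run for $T=n+1$ is not aborted, since $z'\le n$. The smallest $T$ whose run is not aborted satisfies $T<z'+2$. By duality, the patterns returned in this run, together with the one-item patterns, support a solution of value less than $T$. We output a basic optimal solution over these patterns.
\end{proof}

\subsection{Second step: rounding along sorted lists}

Consider a finite set $\Omega$ of \emph{options}, partitioned into \emph{groups}, and a rational vector $\by\in[0,1]^\Omega$ that sums to $1$ on each group. We write $y(S)=\sum_{o\in S}y_o$. A \emph{list} is a sequence of distinct options, and a \emph{segment} is a possibly empty set of consecutive entries of a list.

We want to choose one option per group while nearly preserving the value of every segment. The error in the next lemma depends on the total value of the lists, and not on their number or length. This is what allows a bound in terms of $\zLP$ rather than $n$.

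\begin{lemma}\label{lem:round}
Let a family of lists be given in which each option occurs at most $\Delta\ge1$ times, and let $M$ be the sum of the $\by$-values of all lists. In polynomial time, one can choose a set $Z$ consisting of one option from each group such that every segment $S$ satisfies
\[
\big|\,|Z\cap S|-y(S)\,\big|\le 112\,\Delta\log(4M+4).
\]
\end{lemma}
\begin{proof}
If $M=0$, we choose any option of positive value in each group. Assume $M>0$, and concatenate the lists into one sequence $\Lambda$. The value of a prefix of $\Lambda$ is the sum of the values of its entries, counted with multiplicity. We modify $\by$ in rounds, keeping the sum of every group and the value $M$ of $\Lambda$ unchanged.

Suppose that $N\ge12$ coordinates are fractional. Let $h=\lfloor N/12\rfloor$, so that $N\le23h$. We \emph{mark} the following prefixes.
\begin{enumerate}
\item[i)] We cut $\Lambda$ into at most $h$ consecutive parts, each with at most $23\Delta$ fractional entries, and mark the prefix ending with each part. In particular, $\Lambda$ is marked.
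\item[ii)] For $j=1,\dots,h$, we mark the shortest prefix $\Pi_j$ of value at least $jM/h$, and the prefix $\Pi_j^-$ that is one entry shorter.
\end{enumerate}
We fix the integral coordinates and move to a vertex of the polytope of vectors in $[0,1]^\Omega$ that preserve all group sums and the values of all marked prefixes. A group with a fractional coordinate has at least two of them, so at most $N/2$ group equations involve free coordinates. There are at most $3h\le N/4$ marked prefixes. Hence the vertex has at most $3N/4$ fractional coordinates.

Consider how the value of an arbitrary prefix $\Pi$ changes in this round. By i), it changes by at most $23\Delta$. If $\Pi$ contains $\Pi_h$, its value is $M$ before and after the round. Otherwise, $\Pi_{j-1}\subseteq\Pi\subseteq\Pi_j^-$ for some $j$, where $\Pi_0$ is empty. Its value then lies in $[(j-1)M/h,\,jM/h]$ before and after the round. The change is therefore at most
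\[
23\min\{\Delta,\ M/N\}.
\]

As $N$ decreases geometrically, the rounds with $N>M$ contribute at most $23\sum_{j\ge0}(3/4)^j=92$ in total. There are at most $\log_{4/3}(M+1)$ rounds with $12\le N\le M$. Once $N\le11$, we choose any fractional option in each undecided group, which contributes at most $11\Delta$. The total change of a prefix is thus at most
\[
92+23\Delta\log_{4/3}(M+1)+11\Delta\ \le\ 56\,\Delta\log(4M+4).
\]
Every segment is the difference of two prefixes, which gives the bound.

There are $\bigO(\log|\Omega|)$ rounds. Each multiplies the common denominator of $\by$ by a subdeterminant of a matrix with $|\Omega|$ columns and entries in $\{0,\dots,\Delta\}$. All numbers therefore have polynomial length, and the running time is polynomial.
\end{proof}

\subsection{The complete algorithm}\label{sec:complete}

Let $\bx$ be a feasible solution to $\LP$ of value $z$, and let $K=\lceil z\rceil$. An item is \emph{small} if its weight is at most $b/(2K+2)$. We split each pattern $P$ with $x_P>0$ into the pairs formed by its first and second entries, its third and fourth entries, and so on. At most one single entry is left. A pair of two small items is \emph{light}.

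There is one group of options for each item, and there are two kinds of options.
\begin{enumerate}
\item[i)] \emph{Placements.} We delete the light pairs of $P$. By Lemma~\ref{lem:pairs}, the remaining entries can be reordered to satisfy the color condition. Laid out from $0$, they form a possibly empty chain. Each placement of this chain is a separate option of its item, with value $x_P$.
\item[ii)] \emph{Reserve options.} Each small item $i$ has one more option. Its value is $\sum_P a'_{iP}x_P$, where $a'_{iP}$ counts the occurrences of $i$ in the light pairs of $P$.
\end{enumerate}
By \eqref{eq:cover}, the values in each group sum to $1$.

We form one list of all placements sorted by start, and one sorted by end. For each color, we form the same two lists for the placements of that color. Every placement is thus in four lists, and the reserve options are in none. Algorithm~\ref{alg} gives the remaining steps.

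\begin{algorithm}[ht]
\caption{Rounding algorithm for the CBPP}\label{alg}
\begin{algorithmic}[1]
\State compute $\bx$ by Lemma~\ref{lem:lp}, and build the options and lists
\State choose one option per item by Lemma~\ref{lem:round}
\State $F\gets$ the chosen placements; $R\gets$ the items whose reserve option is chosen
\State partition $F$ into $\chi(F)$ chains and open one bin per chain \Comment{Lemma~\ref{lem:barrier}}\label{line:chains}
\State split $R$ into pairs and singles, and open one bin per single \Comment{Lemma~\ref{lem:pairs}}\label{line:singles}
\State open empty bins, if necessary, until there are at least $K+1$ bins\label{line:pad}
\For{each pair obtained in Line~\ref{line:singles}}
\State add the pair to any bin with enough residual capacity\label{line:insert}
\EndFor
\State order the items of each bin so that the color condition holds
\end{algorithmic}
\end{algorithm}

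\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every CBPP instance with any number of colors, Algorithm~\ref{alg} computes in deterministic polynomial time a feasible packing with at most
\[
\zLP+C\log(\zLP+2)\ \le\ \OPT+C\log(\OPT+2)
\]
bins.
\end{theorem}
\begin{proof}
A pattern has at most $2K+1$ entries that are not small, and each pair that is not light contains one of them. Each chain in i) therefore has at most $4K+3$ placements. Lemma~\ref{lem:round} applies with $\Delta=4$ and $M\le4K(4K+3)$. Let $D$ be its error bound, so that $1\le D=\bigO(\log(K+1))$.

We first bound the number of chains. For any $c$ and $p\le q$, the function $\varphi_{c,p,q}$ has sum at most $1$ on the chain of each pattern. Summing over all placement options gives
\[
\sum_o y_o\,\varphi_{c,p,q}(o)\le\sum_Px_P=z.
\]
Each of the four brackets in \eqref{eq:phi} is the indicator function of a segment. Hence $\sum_{o\in F}\varphi_{c,p,q}(o)\le z+4D$. By Proposition~\ref{prop:minmax}, Line~\ref{line:chains} opens at most $z+4D$ bins.

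Next, we show that $R$ is nearly balanced. Let $\rho_c$ be the total value of the reserve options of color $c$, and let $\rho=\sum_c\rho_c$. A light pair has at most one entry of color $c$, so $2\rho_c\le\rho$. The placements of color $c$ form a whole list. Their total value is $k_c(\items)-\rho_c$, and $k_c(\items)-k_c(R)$ of them are chosen. Thus $k_c(R)\le\rho_c+D$. In the same way, the list of all placements gives $|R|\ge\rho-D$. It follows that $\delta(R)\le3D$, and Line~\ref{line:singles} opens at most $3D$ bins.

Since $K+1\le z+2$, there are at most $z+7D$ bins after Line~\ref{line:pad}. Each has weight at most $b$ and satisfies $\delta\le1$.

Finally, we show that Line~\ref{line:insert} always succeeds. A pair of items of $R$ weighs at most $b/(K+1)$. If it fitted nowhere, at least $K+1$ bins would each have load larger than $bK/(K+1)$. The total weight would then exceed $bK$, whereas \eqref{eq:cover} implies $\sum_iw_i\le bz\le bK$. By Lemma~\ref{lem:pairs}, each insertion preserves $\delta\le1$, so every bin can be ordered at the end.

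The packing uses at most $z+7D$ bins, and $z\le\zLP+3$. All steps take polynomial time.
\end{proof}

The rounding applies to any explicitly given feasible solution $\bx$. In particular, it applies to one obtained by column generation with the CKP algorithms of \cite{CHM}. The gap is also small when there are few item types, however large their demands.

\begin{corollary}
If the items have $d$ distinct combinations of weight and color, then $\OPT\le\zLP+C\log(d+2)$.
\end{corollary}
\begin{proof}
After merging items into types, the relaxation has $d$ equations. It thus has an optimal solution $\bx$ with at most $d$ non-zero coordinates. We pack $\lfloor x_P\rfloor$ bins according to each pattern $P$. The fractional parts of $\bx$ form a solution of value less than $d$ for the remaining items, to which we apply Theorem~\ref{thm:main}.
\end{proof}

\section{Comparison with the classical bin packing problem}\label{sec:classical}

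Dropping the color condition from $\LP$ gives the Gilmore--Gomory relaxation of the BPP. Let $\gamma(n)$ be the supremum of its additive gap over the BPP instances with at most $n$ items. Let $\gamma_m(n)$ be the corresponding supremum for the CBPP with at most $m$ colors.

We use a standard domination argument (cf.~\cite{KK}). Consider a non-negative combination of BPP patterns with total value $z$, in which every entry has the value of its pattern. Let $\nu(t)$ be the total value of the entries of weight at least $t$, and let $u\ge0$ be an integer. Then:
\begin{quote}
$(*)$ If a BPP instance with the same capacity has at most $\nu(t)+u$ items of weight at least $t$ for every $t$, its LP value is at most $z+u$.
\end{quote}
Indeed, the $u$ heaviest items can get their own bins. The others can be assigned fractionally, heaviest first, to entries that are at least as heavy, without exceeding the value of any entry. Filling the entries independently at random according to this assignment gives a fractional packing.

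The reduction below first forms pairs and then packs them. It enforces the intended structure of the bins by adding offsets to the weights, as in the classical reductions of \cite{GJ} and the gap-preserving ones of \cite{DoronArad,Ripatti}.

\begin{proposition}\label{prop:equiv}
For all $m\ge2$ and $n\ge1$, we have $\gamma(n)\le\gamma_m(2n)$ and
\[
\gamma_m(n)=\bigO\big((\gamma(2n)+1)\log m\big).
\]
\end{proposition}
\begin{proof}
Take a BPP instance with $n$ items. We color them black, multiply their weights by $b+1$, add $n$ white items of weight $1$, and use capacity $(b+1)b+b$. A set of black items fits in a bin exactly when it did before, so the integer optimum does not decrease. A BPP pattern has $t\le b$ entries and can be interleaved with $t$ uniformly random white entries. Doing so in a fractional solution covers every white item exactly once, so the LP value does not increase. This proves the first inequality.

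For the second, let $g=\gamma(2n)$, and let $\bx$ be an optimal solution to $\LP$, of value $z$. We split every pattern into pairs and at most one single, as in Section~\ref{sec:complete}. Each pair or single has the value of its pattern.

\emph{Roles and boxes.} We encode the colors by distinct binary strings of length $\lceil\log m\rceil$. The \emph{class} of a pair is the first position $\ell$ in which its two colors differ. The entry whose color has bit $\beta$ in this position has \emph{role} $(\ell,\beta)$. Singles have a role of their own. In this way, $\bx$ assigns each item fractionally to roles.

The sets of assignment variables of the individual items form a laminar family. So do the sets of variables with a given role and weight at least a given $t$. The incidence matrix of the union of two laminar families is totally unimodular \cite[Theorem 41.11]{Schrijver}. We can therefore give each item one of its roles so that, for every role and every $t$, the number of items with that role and weight at least $t$ is the floor or the ceiling of its fractional counterpart.

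Let $\nu_\ell(t)$ be the total value of the pairs of class $\ell$ with weight at least $t$, and let $N_\ell=\nu_\ell(1)$. We create \emph{boxes} of class $\ell$ with integer sizes in $[1,b]$, such that exactly $\lfloor\nu_\ell(t)\rfloor$ of them have size at least $t$. The number of these boxes with size at most $t$ is then less than $N_\ell-\nu_\ell(t+1)+1$. There are at most $n/2$ boxes over all classes.

\emph{Forming the pairs.} For each class $\ell$, we build a BPP instance with capacity $16b$ and at most $2n$ items. An item $i$ with role $(\ell,0)$ gets weight $2b+w_i$, an item $j$ with role $(\ell,1)$ gets weight $4b+w_j$, and a box of class $\ell$ and size $t$ gets weight $10b-t$. Each pair $(i,j)$ of class $\ell$ yields a pattern with weights $2b+w_i$, $4b+w_j$ and $10b-w_i-w_j$. By $(*)$ with $u=3$, the instance has a packing with at most $N_\ell+g+3$ bins.

The $\lfloor N_\ell\rfloor$ boxes weigh at least $9b$ each and lie in distinct bins, so fewer than $g+4$ bins have no box. Every bin holds at most seven items. A box leaves capacity at most $7b$, so its bin contains at most one item with role $(\ell,1)$. If it contains one, it contains at most one item with role $(\ell,0)$.

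There are at least as many items with role $(\ell,1)$ as boxes, so at most $7(g+4)$ boxes lack such an item. Hence all but $8(g+4)$ bins contain both a box and an item with role $(\ell,1)$. Every item $i$ with role $(\ell,0)$ outside the exceptional bins has its own item $j$ with role $(\ell,1)$ and its own box, of size $t\ge w_i+w_j$. The colors of $i$ and $j$ differ in position $\ell$, so they form a pair, which we put into this box.

The numbers of items with the two roles differ by at most one. Thus only $\bigO(g+1)$ items of each class remain unpaired. We give each of them its own bin.

\emph{Packing the boxes.} Let $\sigma$ be the total value of the singles. We build one more BPP instance, with capacity $3b$. It contains every box, with its size as weight, and every item $i$ with the role of a single, with weight $2b+w_i$. It also contains $\lfloor z-\sigma\rfloor$ dummy items of weight $2b$. A pattern without a single contains a pair, so $z-\sigma\le n/2$, and the instance has at most $2n$ items.

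Each pattern of $\bx$ yields a pattern for this capacity, with one entry per pair and one entry for its single or for a dummy. By $(*)$ with $u=1$, the instance has a packing with at most $z+g+1$ bins.

More than $z-2$ items weigh at least $2b$, and they lie in distinct bins. In such a bin, we remove the offset or the dummy and replace the boxes by their contents. This leaves pairs and at most one single, with total weight at most $b$, which is a feasible CBPP bin by Lemma~\ref{lem:pairs}. Fewer than $g+3$ bins contain only boxes. Next Fit distributes the boxes of each of these over at most five bins of capacity $b$. In total, we have used $z+\bigO((g+1)\log m)$ bins.
\end{proof}

With Lemma~\ref{lem:lp}, the reduction takes polynomial time. Any polynomial-time BPP algorithm whose additive error over the LP value is a non-decreasing function $g(n)$ thus gives one for the CBPP with error $\bigO((g(2n)+1)\log m)$.

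In the other direction, the instances of Ripatti~\cite{Ripatti} yield two-color instances with $\zLP\le n/3$ and additive gap $\Omega(\sqrt{\log n/\log\log n})$. The logarithm in Theorem~\ref{thm:main} therefore cannot be replaced by $\log^{\alpha}(\zLP+2)$ for any $\alpha<1/2$.

\section{Items with several colors and time windows}\label{sec:labels}

The content scheduling application in \cite{CHM} mentions several attributes, such as the category and the creator of a video. One may require consecutive items to differ in every attribute, and each item to appear within a given time window. The counting condition $\delta\le1$ no longer describes such bins, but the argument with barriers extends.

In the \emph{$r$-label problem}, item $i$ has two sets of labels $A_i$ and $B_i$, each of size at most $r$. It also has a window contained in $[0,b]$, with integer endpoints and length at least $w_i$. A placement $o$ of item $i$ must lie in this window, and we write $A(o)=A_i$ and $B(o)=B_i$. We now define
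\[
o\to o'\quad\text{if}\quad e(o)\le s(o')\ \text{ and }\ A(o)\cap B(o')=\emptyset.
\]
Patterns are the item sequences of chains, and $\OPT$ and $\zLP$ are defined by \eqref{form}. The total number of labels is unrestricted. The CBPP is the case $A_i=B_i=\{\kappa_i\}$ with all windows equal to $[0,b]$.

In place of the single critical color, we use the skew version of Bollob\'as's theorem, due to Frankl~\cite{Frankl}. Let $U_1,\dots,U_h$ and $V_1,\dots,V_h$ be sets of size at most $r$, with $U_j\cap V_j=\emptyset$ for all $j$ and $U_i\cap V_j\ne\emptyset$ for all $i<j$. The theorem states that $h\le\binom{2r}{r}$.

\begin{proposition}\label{prop:labels}
For every fixed $r\ge0$, a solution to the $r$-label problem with $\zLP+\bigO(\log(n+1))$ bins can be computed in deterministic polynomial time. For arbitrarily large $n$, there are instances with $\OPT-\zLP\ge\frac14\log n$.
\end{proposition}
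\begin{proof}
Lemma~\ref{lem:barrier} remains valid. So does Lemma~\ref{lem:lp}, if its dynamic program stores the earliest end of a chain instead of the minimum weight. Let $\bx$ be the resulting solution, of value $z$, and fix one chain for each of its patterns. Let $\Omega$ consist of the placements of these chains, each with the value of its pattern, grouped by item. Then $y(\Omega)=n$.

For each set $G$ of labels, we form the list of options with $G\subseteq B(o)$ sorted by start, and the list of options with $G\subseteq A(o)$ sorted by end. Empty lists are omitted. Each option lies in at most $2^{r+1}$ lists. Lemma~\ref{lem:round} gives a family $F$ with one placement per item and error $D=\bigO(\log(n+1))$ on every segment. We output an optimal partition of $F$ into chains.

Take an optimal barrier in $F$ and extend it to an inclusion-wise maximal barrier $(X,Y)$ in $\Omega$. By Lemma~\ref{lem:barrier},
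\[
\chi(F)\le|X\cap F|+|Y\cap F|-n
\qquad\text{and}\qquad
y(X)+y(Y)-n\le z.
\]
It suffices to show that $|Y\cap F|\le y(Y)+\bigO(D)$. The same bound for $X$ follows by reversing time and exchanging the roles of $A$ and $B$.

Say that $o'$ \emph{follows} $o$ if $o\to o'$. By maximality, $Y$ is the set of options that follow no member of $X$. We scan $X$ by non-decreasing end. We keep a member if some option follows it but follows none of the members kept before. Let $o_1,\dots,o_h$ be the kept members, and let $o'_1,\dots,o'_h$ be the options that witness this. Then $Y$ is exactly the set of options that follow none of $o_1,\dots,o_h$.

We have $A(o_j)\cap B(o'_j)=\emptyset$. For $i<j$, we have $e(o_i)\le e(o_j)\le s(o'_j)$, and $o'_j$ does not follow $o_i$. Hence $A(o_i)\cap B(o'_j)\neq\emptyset$, and Frankl's theorem gives $h\le\binom{2r}{r}$.

Let $U=\bigcup_jA(o_j)$, so that $|U|\le rh$. The ends $e(o_j)$ divide the possible starts into at most $h+1$ ranges. For the options $o$ that start in a fixed range, $\mathbf 1_Y(o)$ depends only on $B(o)\cap U$. By M\"obius inversion, these options satisfy
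\[
\mathbf 1_Y(o)=\sum_{G\subseteq U,\ |G|\le r}\mu_G\,[\,G\subseteq B(o)\,]
\]
for coefficients with $|\mu_G|\le2^r$. The options that start in the range and satisfy $G\subseteq B(o)$ form a segment. Therefore
\[
\big|\,|Y\cap F|-y(Y)\,\big|\le(h+1)\,(rh+1)^r\,2^r D=\bigO(D),
\]
which proves the upper bound.

The lower bound uses a descent through nested windows, as in \cite{Ripatti}; it is much simpler here because the windows are part of the input. Let $b=4^L$, and let all label sets be empty. For each level $\ell=0,\dots,L-1$, we divide $[0,b]$ into $4^\ell$ equal windows. Each window gets one item, whose weight is half the length of the window. The items of one level, each taken twice, form a pattern. Giving these $L$ patterns value $1/2$ shows that $\zLP\le L/2$.

Every placement covers one of the four quarters of its window. In any packing, we can therefore start at level $0$ and descend into a covered quarter at each level. This gives $L$ items that overlap in a common point, so $\OPT\ge L$. Since $n<4^L$, the gap is at least $L/2\ge\frac14\log n$.
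\end{proof}

These instances have $\OPT\ge2\zLP$. With time windows, the term $\log(n+1)$ therefore cannot be replaced by $\log(\zLP+2)$.

\section{Conclusions}\label{sec:conclusions}

We have shown that the column generation bound for the CBPP is within an additive logarithmic term of the optimum for any number of colors, and that a packing meeting this guarantee can be found in polynomial time. The reason is that, for items with fixed positions, the number of bins is certified by one color and one interval.

Our results do not determine the exact order of the gap for the CBPP. It lies between $\sqrt{\log n/\log\log n}$ and $\log n$. For a fixed number of colors, Proposition~\ref{prop:equiv} shows that this is the same question as for the BPP. It remains open whether the factor $\log m$ in that proposition can be removed.

Our constants are large and have not been optimized, and we report no computational experiments. Rounding positions and then forming the bins by matching produces patterns that need not occur in the LP solution. It may be worth testing as a primal heuristic within branch-and-price.

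\section*{Statement on AI Usage in This Work}
This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

\end{document}
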